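# Multi-Step Alignment with a Population of Annotators: A Trust-Region Approach with a Near-Optimal $1/T^2$ Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Nash learning from human feedback is motivated by the fact that pooling many annotators creates preference cycles, even when every annotator is transitive. Existing convergence rates treat the pooled preference as an arbitrary game. For multi-step conversations, optimistic mirror descent needs $O(\epsilon^{-1})$ policy evaluations to reach an $\epsilon$-approximate Nash equilibrium. For arbitrary matrix games, the best deterministic algorithms need $\tilde\Theta(\epsilon^{-2/3})$. We show that games produced by a population of transitive annotators are strictly easier, and that their complexity is $\tilde\Theta(\epsilon^{-1/2})$. Our algorithm, Trust-region Subspace Preference Optimization (TSPO), attains this rate in the unregularized multi-step game, for any number of annotators, and it tolerates sampled win rates. The matching lower bound holds for randomized algorithms, already on mixtures of Bradley–Terry models. We also prove that randomized algorithms need $\tilde\Omega(\epsilon^{-2/3})$ evaluations on arbitrary games.

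## 1 Introduction

A single reward function cannot represent users who disagree. This has led to alignment methods that seek a policy which no other policy beats in pairwise comparison [2, 3, 4, 5]. Wu et al. [1] extended this approach to conversations with a preference signal at every turn. Their algorithm OMPO needs $O(\epsilon^{-1})$ updates, each of which evaluates the win rates against one policy. We ask how many such evaluations are necessary. An answer should meet three requirements.

- **Requirement 1: Whole conversations.** It should allow several turns, random user replies and intermediate feedback. The cost should grow at most logarithmically with the number of possible answers.
- **Requirement 2: Whole populations.** It should allow any number of annotators with unrelated tastes, and hence every pattern of majority cycles.
- **Requirement 3: Optimality.** It should include a lower bound against all algorithms, including randomized ones.

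**Table 1.** Number of policy evaluations for an $\epsilon$-approximate equilibrium. Only the dependence on $\epsilon$ is shown. Appendix A discusses related work.

| Result | Games | Scope | Evaluations |
|---|---|---|---|
| SPO [3] | arbitrary | multi-step | $O(\epsilon^{-2})$ |
| OMPO [1] | arbitrary | multi-step | $O(\epsilon^{-1})$ |
| Karmarkar et al. [7] | arbitrary | matrix games | $\tilde O(\epsilon^{-2/3})$ |
| **TSPO (Theorem 1)** | **population** | **multi-step** | $\tilde O(\epsilon^{-1/2})$ |
| Kornowski and Shamir [8] | arbitrary | deterministic algorithms | $\tilde\Omega(\epsilon^{-2/3})$ |
| **Theorem 3** | **population** | **randomized algorithms** | $\Omega(\epsilon^{-1/2})$ |
| **Theorem 4** | **arbitrary** | **randomized algorithms** | $\tilde\Omega(\epsilon^{-2/3})$ |

This paper meets all three. Averaging over annotators destroys transitivity, but it preserves a spectral consequence of transitivity. Under any probability weighting of the conversations, the $N$ largest singular values of the preference matrix sum to $O(\log N)$. For an arbitrary preference, this sum can be of order $\sqrt N$.

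TSPO uses this fact without identifying any annotator. It builds a surrogate game from the policies already evaluated, solves it in a small trust region, and tests the solution. The spectral bound limits the number of failed tests. After $O(T)$ evaluations, the exploitability is $\tilde O(1/T^2)$. Our lower bounds show that this exponent is optimal, and that it is unattainable for arbitrary preferences.

## 2 Problem setting: Multi-step preference games of a population

### 2.1 Notation

Products, square roots, absolute values and maxima of vectors are taken coordinatewise. For a positive vector $w$, let $\|f\|_w^2=\sum_y w(y)f(y)^2$. We write $b\perp_w\mathcal V$ if $\sum_y b(y)v(y)/w(y)=0$ for all $v\in\mathcal V$; this is orthogonality for the norm $\|\cdot\|_{1/w}$. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. The KL divergence is $D(x,p)$, and it satisfies
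$$\|\sqrt x-\sqrt p\|_2^2\le D(x,p).\tag{1}$$

### 2.2 Problem formulation

We use the model of [1], with all sets finite. A conversation starts from a random prompt $s_1$ and lasts $H$ turns. The state $s_h$ is the conversation so far. The policy chooses an answer $a_h$, and a known transition kernel appends the user's next message.

For two stage-$h$ state-answer pairs $y,y'$ with the same prompt, $r(y,y')\in[0,1]$ is the probability that $y$ is preferred. It satisfies $r(y,y')+r(y',y)=1$. Two policies are run independently from a common prompt, and the first receives
$$V(\pi,\pi')=\mathbb E\sum_{h=1}^H r\big((S_h,A_h),(S_h',A_h')\big).$$
A policy $\hat\pi$ is an *$\epsilon$-approximate Nash equilibrium* if $\max_\pi V(\pi,\hat\pi)\le H/2+\epsilon$.

**Definition 1 (Query).** A query submits a policy $\pi$. It returns, for every stage-$h$ pair $(s,a)$ and every $h$, the win rate $\mathbb E\,r((s,a),(S_h',A_h'))$ against a run of $\pi$ from the same prompt.

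The algorithm learns about $r$ only through queries. Each update of OMPO makes one query.

**Definition 2 (Population preference).** A preference $r$ is *transitive* if the alternatives have a total order along which $r(y,y')$ is nondecreasing in $y$, for every $y'$. This is strong stochastic transitivity. A *population preference* is one that, for every prompt and stage, is an average of transitive preferences.

**Example 1 (Heterogeneous reward models).** Annotator $i$ has a reward $R_i$ and prefers $y$ to $y'$ with probability $F_i(R_i(y)-R_i(y'))$, where $F_i$ is nondecreasing and $F_i(t)+F_i(-t)=1$. This includes all mixtures of Bradley–Terry and Thurstone models, with no bound on the rewards.

**Example 2 (Rankings).** Each annotator reports a ranking, possibly with ties. This includes every random utility model. By McGarvey's theorem [10], every tournament is the majority relation of such a population.

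### 2.3 The occupancy measure view

The game separates over prompts, and one query serves all prompts at once. We therefore fix a prompt and run one copy of the algorithm for each.

Fix a reference policy that gives every answer positive probability. Let $\Omega$ be the set of complete conversations it can produce, and let $\mu>0$ be its law. Since states record the history, the law of a policy on $\Omega$ determines all its occupancy measures. The set $\mathcal P$ of these laws is the intersection of the simplex with an affine space, given by the flow constraints. We identify policies with points of $\mathcal P$.

Let $y_h$ be the stage-$h$ prefix of $y\in\Omega$, and define
$$K(y,y')=\frac1H\sum_{h=1}^H\Big(r(y_h,y_h')-\frac12\Big),\qquad K(x,p)=x^\top Kp,\qquad \mathrm{Gap}(p)=\max_{x\in\mathcal P}K(x,p).$$
The matrix $K$ is skew-symmetric, and a query at $p$ reveals $Kp$. A policy with $\mathrm{Gap}\le\epsilon/H$ at every prompt is an $\epsilon$-approximate Nash equilibrium.

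Throughout, $L\ge1$ is a known bound on $\max_{x\in\mathcal P}D(x,\mu)$ for all prompts. This maximum is at most $\log(1/\min_y\mu(y))$, the type of quantity used in [1]. It is also at most $H\log|\mathcal A|$ when the reference is uniform on the answer set $\mathcal A$.

### 2.4 Useful facts

For a reward $g\in\mathbb R^\Omega$, let
$$\mathrm{soft}(g)=\arg\max_{x\in\mathcal P}\ \langle g,x\rangle-D(x,\mu).$$
This is the usual KL-regularized optimal policy, and it is continuous in $g$. It is strictly positive, because $\mu$ is and the entropy has infinite slope at zero. First-order optimality then makes $\log(\mathrm{soft}(g)/\mu)-g$ orthogonal to $\mathcal P-\mathcal P$. Hence
$$D(x,\mathrm{soft}(g))=D(x,\mu)-\langle g,x\rangle+\Phi(g)\qquad(x\in\mathcal P),\tag{2}$$
where $\Phi(g)$ does not depend on $x$.

The next lemma is the only property of populations that Theorem 1 uses. Its proof is in Appendix B.1.

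**Lemma 1 (Spectrum of a population).** Let $r$ be a population preference, let $w>0$, and set $K_w=\mathrm{diag}(\sqrt w)\,K\,\mathrm{diag}(\sqrt w)$. For every $N\ge1$,
$$\sum_{j=1}^N\sigma_j(K_w)\le 2\|w\|_1\sum_{j=1}^N\frac1j .$$

## 3 Algorithm and convergence guarantees

TSPO has two components.

**A surrogate game.** Let $\mathcal V$ be a span of queried policies, so that $Kv$ is known for all $v\in\mathcal V$. If $v,v'\in\mathcal V$ approximate $x,p$, we approximate $K(x,p)$ by
$$M(x,v;p,v')=K(x,v')+K(v,p)-K(v,v')=K(x,p)-K(x-v,\,p-v').\tag{3}$$
The middle expression is known by skew-symmetry. The last expression shows that the error is bilinear in the two residuals.

We allow residuals that consist of a part orthogonal to $\mathcal V$ and a part of small mass. Given a trust region $\mathcal B\subseteq\mathcal P$, a weight $w>0$ and a radius $\theta$, set
$$\mathcal Z=\Big\{(x,v,\zeta):\ x\in\mathcal B,\ v\in\mathcal V,\ \|\zeta\|_1\le\theta,\ \ x-v-\zeta\perp_w\mathcal V,\ \ \|x-v-\zeta\|_{1/w}^2\le4\theta\Big\}.\tag{4}$$
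For the regions used below, $\mathcal Z$ is nonempty, compact and convex. The form $M$ is bilinear and skew-symmetric on it. By the minimax theorem, some point of $\mathcal Z$ is beaten by no other point under $M$.

**A long memory.** The weight $w$ must dominate the center of every trust region, while Lemma 1 charges for its total mass. To keep this mass small, we compute each center from an average of all earlier rewards, with coefficients $c_k=\frac1{k(k+1)}$.

> **Algorithm 1: TSPO**
>
> **Input:** $T$, $L$, $\mu$. Set
> $$J=\lceil\log_2(T+1)\rceil,\qquad\theta=\frac{4LJ}{T},\qquad\xi=\frac{1600L^2J^4}{T^2},\qquad\eta=\frac{\theta}{4\xi}.$$
> Initialize $w=\mu$ and $\mathcal V=\{0\}$. **For** $t=1,\dots,T$:
>
> 1. Set $\bar g_t=\sum_{k=1}^{t-1}c_kg_{t-k}$, $u_t=\mathrm{soft}(\bar g_t)$ and $\mathcal B_t=\{x\in\mathcal P:D(x,u_t)\le\theta\}$. Query $u_t$, add it to $\mathcal V$, and set $w\leftarrow\max(w,u_t)$.
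> 2. Form $\mathcal Z$ from $\mathcal B_t,\mathcal V,w$. Find $(p,v',\zeta')\in\mathcal Z$ with $M(x,v;p,v')\le0$ for all $(x,v,\zeta)\in\mathcal Z$. Query $p$.
> 3. Choose $(x,v,\zeta)\in\mathcal Z$ maximizing $K(x,p)$. If $K(x,p)>\xi$, **reject**: query $x$, add $x$ and $p$ to $\mathcal V$, set $w\leftarrow w+|\zeta|+|\zeta'|$, and return to step 2.
> 4. Set $p_t=p$. Let $\eta_t$ be the largest number in $[0,\eta]$ with $\mathrm{soft}(\bar g_t+\eta_tKp_t)\in\mathcal B_t$. Set $g_t=\bar g_t+\eta_tKp_t$.
>
> **Output:** the policy $p^{\rm out}=\sum_t\eta_tp_t\big/\sum_t\eta_t$.

### 3.1 Convergence guarantees of TSPO

The following theorem is our main result. Its proof is in Appendix B.2.

**Theorem 1 (Convergence of TSPO).** For every population preference and every $T\ge1$, Algorithm 1 makes at most $4T$ queries and returns a policy with
$$\mathrm{Gap}(p^{\rm out})\le\frac{6400\,L^2J^4}{T^2}.$$
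Consequently, for $0<\epsilon\le H$, the number of queries needed to find an $\epsilon$-approximate Nash equilibrium of the $H$-step game is
$$O\Big(L\sqrt{H/\epsilon}\;\log^2(2LH/\epsilon)\Big).$$

The corresponding bound for OMPO is $O(LH/\epsilon)$, with $L$ the logarithm of the inverse minimum reference occupancy. Our bound does not depend on the number of annotators or on any condition number. The size of $\Omega$ enters only through $L$.

**Remark 1.** The theorem holds whenever $K$ satisfies the conclusion of Lemma 1. For example, let $K(y,y')=\langle\phi(y),\Sigma\phi(y')\rangle$ with $\|\phi(y)\|_2\le1$ and $\Sigma$ skew-symmetric of operator norm at most $1/2$. Then $K_w$ has nuclear norm at most $\|w\|_1/2$, in any embedding dimension.

### 3.2 Implementation with sampled opponents

In practice, win rates are estimated by comparison with sampled conversations. The next theorem shows that the rate survives this approximation. Its proof is in Appendix B.3.

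**Theorem 2 (Inexact queries).** Let $r$ be a population preference. Suppose each query $q$ returns an arbitrary vector within $T^{-5/2}$ of $Kq$ in the maximum norm. A variant of TSPO makes at most $4T$ queries and achieves $\mathrm{Gap}(p^{\rm out})\le48000\,L^2J^4/T^2$.

For a fixed prompt, all answers have this accuracy with probability at least $1-\delta$ if each is the average of $K(\cdot,y)$ over $O(T^5\log(2T/\delta))$ independent conversations $y\sim q$.

## 4 Lower bounds

The next two results allow exact queries, randomization and unlimited computation. Their proofs are in Appendix C.

**Theorem 3 (Populations).** There is an absolute constant $c>0$ with the following property. For all $T,H\ge1$ and every randomized algorithm making at most $T$ queries, there is an $H$-step game on which the output satisfies $\mathrm{Gap}>c/T^2$ with probability at least $3/4$. The game has one prompt and $O(T^2)$ conversations. Its preference is a finite mixture of Bradley–Terry models with rewards in $\{0,1,2,3\}$.

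In these games $L=O(\log(T+1))$. Theorems 1 and 3 therefore determine the query complexity as $\sqrt{H/\epsilon}$, up to logarithms and the factor $L$.

**Theorem 4 (Arbitrary preferences).** If the preference may be arbitrary, Theorem 3 holds with $c/T^2$ replaced by
$$\frac{c}{T^{3/2}\sqrt{\log(T+1)}}.$$
The same bound holds for the duality gap in zero-sum matrix games of size $O(T)\times O(T)$ with entries in $[-1,1]$, when each query returns one product with the matrix and one with its transpose.

Thus the $\tilde O(\epsilon^{-2/3})$ algorithm of [7] is optimal up to logarithms even among randomized algorithms.

## 5 Conclusion

We determined, up to logarithms and the factor $L$, how many policy evaluations are needed to align a multi-turn policy with a population of transitive annotators. The error decays as $1/T^2$, which is faster than any algorithm can achieve on arbitrary games. Appendix D lists the limitations and remaining questions.

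## Contents of the Appendix

- Appendix A discusses related work and the origin of the techniques.
- Appendix B proves Lemma 1 and Theorems 1 and 2.
- Appendix C proves Theorems 3 and 4.
- Appendix D describes limitations and open directions.

## A Related work

### A.1 Overview of related work

**Alignment under general preferences.** The equilibrium of a one-step preference game is the maximal lottery of social choice [9]. Munos et al. [2] introduced it to language model alignment. Self-play gives $O(\epsilon^{-2})$ updates [3, 4], and optimism gives $O(\epsilon^{-1})$ [1, 5]. Last-iterate results for optimistic multiplicative weights include asymptotic convergence [21] and linear rates with game-dependent constants [22]. Our bounds are uniform over games.

**Structure of transitive preferences.** Low-rank approximation of stochastically transitive matrices has been used for statistical estimation [11]. Lemma 1 is a weighted statement of this kind, expressed in a norm so that it survives averaging. The sampling argument in Theorem 2 applies the Dvoretzky–Kiefer–Wolfowitz inequality to each annotator, as is done for elections in [12].

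**Lower bounds.** Kornowski and Shamir [8] obtained the exponent $2/3$ for deterministic algorithms. Our proof uses the principle that the unexplored part of a rotationally invariant random matrix remains rotationally invariant. This principle underlies lower bounds for regression [15] and rank testing [16]. The symmetrization in Appendix C.3 is that of [17].

### A.2 Discussion on the difference from Karmarkar, O'Carroll and Sidford

The closest work is [6, 7], and two of our ideas come from it. First, a query should either advance the optimization or improve a model of the matrix. Second, regularizing toward past iterates on several time scales lets one reuse that model. Our coefficients $c_k$ are a variant of their multi-point method. The trust regions are related to ball oracles [13], and steps 2–3 to the double oracle method [14].

Their exponent $2/3$ comes from a Frobenius norm bound. In Euclidean problems, it is classical that faster spectral decay speeds up Krylov methods. The difficulty in the KL geometry is that a small step can multiply the probability of a rare conversation by a huge factor. The surrogate (3)–(4) and Lemma 5 handle this. They allow us to use Lemma 1 while querying only feasible policies.

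## B Proofs of the upper bounds

### B.1 Proof of Lemma 1

Write $W=\|w\|_1$. A transitive preference on stage-$h$ prefixes induces a transitive preference on $\Omega$. Thus the matrix $R$ with entries $K(y,y')+\frac12$ is an average of transitive preferences, and $K=(R-R^\top)/2$.

The sum of the $N$ largest singular values is a norm that is invariant under transposition. It therefore suffices to bound it for one transitive $R$, after weighting. Since $R=\int_0^1\mathbf 1\{R>t\}\,dt$ entrywise, it further suffices to treat $Q=\mathbf 1\{R>t\}$.

Number the elements of $\Omega$ along the annotator's order. Each row of $R$ is nonincreasing, so
$$Q(y,y')=\mathbf 1\{y'<\varphi(y)\}$$
for some numbers $\varphi(y)\in\mathbb Z+\frac12$. On the real line, place a row mass $w(y)$ at $\varphi(y)$ and a column mass $w(y')$ at $y'$. The total mass is $2W$, and no atom carries both kinds.

Fix $k\ge1$, and isolate the atoms at which the cumulative mass first reaches $2Wj/k$, for $1\le j<k$. This divides the atoms into at most $2k-1$ consecutive groups. Each group is a single atom or has mass at most $2W/k$.

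Write $Q=Q^0+Q^1$, where $Q^0(y,y')$ indicates that the group of $y'$ strictly precedes the group of $\varphi(y)$. Then $Q^0$ has rank at most $2k-2$. After permuting rows and columns, $Q^1$ is block diagonal with one block per group. Single atoms contribute nothing. Every other weighted block has Frobenius norm at most
$$\sqrt{\text{row mass}\times\text{column mass}}\le W/k.$$
Hence $\sigma_{2k}(Q_w)\le\sigma_{2k-1}(Q_w)\le W/k$. This gives $\sigma_j(Q_w)\le2W/j$ for all $j$, and summing proves the lemma. ∎

### B.2 Proof of Theorem 1

Put $g_t=0$ for $t\le0$. Define
$$z_t=\mathrm{soft}(g_t),\qquad E_t=\sum_{k\ge1}c_kD(z_t,z_{t-k}),$$
so that $z_t=\mu$ for $t\le0$. We will use $\sum_{k\ge t}c_k=1/t$ and $\sum_{t=1}^T1/t\le J$.

**Lemma 2 (The surrogate covers the trust region).** In step 2, every $x\in\mathcal B_t$ is the first component of a point of $\mathcal Z$.

*Proof.* Write $x-u_t=b_0+\zeta$, where
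$$b_0=2\sqrt{u_t}\,(\sqrt x-\sqrt{u_t}),\qquad\zeta=(\sqrt x-\sqrt{u_t})^2.$$
By (1) and $w\ge u_t$, we have $\|\zeta\|_1\le\theta$ and $\|b_0\|_{1/w}^2\le4\theta$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$ for $\|\cdot\|_{1/w}$, and take $v=u_t+\Pi b_0\in\mathcal V$. Then $x-v-\zeta=b_0-\Pi b_0$ satisfies the conditions in (4). ∎

**Lemma 3 (Progress).** If $\tau\le T$ iterations have been completed, then for all $x\in\mathcal P$,
$$\sum_{t=1}^\tau\big(\eta_tK(x,p_t)+E_t\big)\le2LJ.\tag{5}$$
Moreover, $D(z_t,u_t)\le E_t$ for $t\le\tau$, and $\sum_{t=1}^\tau E_t\le2LJ$.

*Proof.* Let $F_t(x)=\sum_{k\ge1}c_kD(x,z_{t-k})$. By (2), $F_t(x)-D(x,u_t)$ is constant on $\mathcal P$. Evaluating at $u_t$ shows that the constant is nonnegative. Evaluating at $z_t$ gives $D(z_t,u_t)\le E_t$.

Again by (2), $F_t(x)-D(x,z_t)-\eta_tK(x,p_t)$ is constant on $\mathcal P$. Evaluating at $z_t$ gives
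$$\eta_tK(x,p_t)+E_t=F_t(x)-D(x,z_t)+\eta_tK(z_t,p_t).$$
Since $z_t\in\mathcal B_t$ and $p_t$ was accepted, Lemma 2 gives $K(z_t,p_t)\le\xi$. The last term is therefore at most $\eta\xi=\theta/4$.

Sum over $t\le\tau$. For $1\le s\le\tau$, the total coefficient of $D(x,z_s)$ is $\sum_{k\le\tau-s}c_k-1\le0$. The terms with nonpositive indices contribute $D(x,\mu)\sum_{t\le\tau}1/t\le LJ$. Since $T\theta/4=LJ$, we obtain (5).

By the minimax theorem, some $x^\star\in\mathcal P$ satisfies $K(x^\star,p)\ge0$ for all $p\in\mathcal P$. Taking $x=x^\star$ gives the last claim. ∎

**Lemma 4 (Mass of the centers).** If $1\le\tau\le T$ iterations have been completed, then $\|\max_{t\le\tau}u_t\|_1\le30LJ^2$.

*Proof.* We use dyadic chaining, as in the Rademacher–Menshov inequality. Fix $y\in\Omega$ and let $f_s=\sqrt{z_s(y)}-\sqrt{\mu(y)}$, which vanishes for $s\le0$. Define
$$\mathcal E(y)=\sum_{s=1}^\tau\sum_{k\ge1}c_k(f_s-f_{s-k})^2.$$
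By (1) and Lemma 3, $\sum_y\mathcal E(y)\le2LJ$.

Fix $t\le\tau$. For $0\le j\le J$, let $m_j$ be the average of $f_s$ over the $2^j$ indices
$$I_j=\{t-2^{j+1}+2,\dots,t-2^j+1\}.$$
Then $m_0=f_t$ and $m_J=0$. There are $2\cdot4^j$ pairs $(s,s')\in I_j\times I_{j+1}$. Each has $1\le s-s'\le3\cdot2^j-1$, so $c_{s-s'}\ge1/(9\cdot4^j)$. Jensen's inequality gives
$$(m_j-m_{j+1})^2\le\frac92\sum_{s\in I_j,\ s'\in I_{j+1}}c_{s-s'}(f_s-f_{s'})^2.$$
Different values of $j$ use different pairs, and pairs with $s\le0$ contribute zero. By Cauchy–Schwarz, $f_t^2\le\frac92J\mathcal E(y)$. Thus, coordinatewise,
$$\max_{t\le\tau}\sqrt{u_t}\le\sqrt\mu+\sqrt{\tfrac92J\mathcal E}+\Big(\sum_{t\le\tau}(\sqrt{z_t}-\sqrt{u_t})^2\Big)^{1/2}.$$
By (1) and Lemma 3, the Euclidean norm of the right side is at most $1+3J\sqrt L+\sqrt{2LJ}$. Its square is at most $30LJ^2$. ∎

At the $i$-th rejection, record the residuals $\rho_i=x-v$ and $\rho_i'=p-v'$. Since $K(x,p)>\xi$ and $M(x,v;p,v')\le0$, identity (3) gives
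$$K(\rho_i,\rho_i')>\xi.\tag{6}$$

**Lemma 5 (Bessel inequality with growing weights).** Let $\bar w$ be the weight just after the $N$-th rejection. For every $f\in\mathbb R^\Omega$,
$$\sum_{i=1}^N\langle f,\rho_i\rangle^2\le5\theta\|f\|_{\bar w}^2.$$
The same holds with $\rho_i'$ in place of $\rho_i$.

*Proof.* Define
$$\Psi(w,\mathcal V)=\min\big\{\|f'\|_w^2:\ \langle f',v\rangle=\langle f,v\rangle\text{ for all }v\in\mathcal V\big\}.$$
This quantity lies in $[0,\|f\|_w^2]$. It never decreases during the algorithm, because $w$ and $\mathcal V$ only grow.

Consider a rejection that changes $(w,\mathcal V)$ to $(w^+,\mathcal V^+)$. Let $\hat f$ and $\hat f^+$ be the corresponding minimizers. First-order optimality gives $w\hat f\in\mathcal V$. Since $\hat f^+$ also satisfies the old constraints,
$$\|\hat f^+\|_w^2=\|\hat f\|_w^2+\|\hat f^+-\hat f\|_w^2.$$
Using $w^+\ge w+|\zeta|$, the increase in $\Psi$ satisfies
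$$\Delta\Psi\ge\|\hat f^+-\hat f\|_w^2+\sum_y|\zeta(y)|\,\hat f^+(y)^2.$$

Write $\rho_i=b+\zeta$, where $b\perp_w\mathcal V$ and $\|b\|_{1/w}^2\le4\theta$. Because $w\hat f\in\mathcal V$, we have $\langle\hat f,b\rangle=0$. Because $\rho_i\in\mathcal V^+$,
$$\langle f,\rho_i\rangle=\langle\hat f^+,\rho_i\rangle=\langle\hat f^+-\hat f,b\rangle+\langle\hat f^+,\zeta\rangle.$$
Cauchy–Schwarz now gives
$$\langle f,\rho_i\rangle^2\le\big(\|b\|_{1/w}^2+\|\zeta\|_1\big)\Delta\Psi\le5\theta\,\Delta\Psi.$$
Summing over the rejections proves the claim. The proof for $\rho_i'$ uses $\zeta'$ in place of $\zeta$. ∎

**Completion of the proof.** Suppose a $T$-th rejection occurs, and let $w$ be the weight just after it. The centers of completed iterations contribute mass at most $30LJ^2$. The current center contributes at most $1$, and each rejection adds at most $2\theta$. Hence
$$\|w\|_1\le30LJ^2+1+2\theta T\le40LJ^2.\tag{7}$$

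Let $X$ and $X'$ have columns $\rho_i/\sqrt w$ and $\rho_i'/\sqrt w$, for $i\le T$. By Lemma 5, both have operator norm at most $\sqrt{5\theta}$. Thus $X'X^\top$ has rank at most $T$ and operator norm at most $5\theta$. Von Neumann's trace inequality states that $\mathrm{tr}(AB)\le\sum_j\sigma_j(A)\sigma_j(B)$. Together with Lemma 1, it gives
$$\sum_{i=1}^TK(\rho_i,\rho_i')=\mathrm{tr}(K_wX'X^\top)\le5\theta\sum_{j=1}^T\sigma_j(K_w)\le400\,\theta LJ^3=T\xi.\tag{8}$$
This contradicts (6). There are therefore fewer than $T$ rejections, and all iterations finish. Each iteration uses two queries, plus two for each rejection, so the total is at most $4T$.

If $\eta_t<\eta$, continuity gives $D(z_t,u_t)=\theta$. By Lemma 3, this happens at most $2LJ/\theta=T/2$ times. Thus $\sum_t\eta_t\ge\eta T/2$, and (5) gives
$$\mathrm{Gap}(p^{\rm out})\le\frac{4LJ}{\eta T}=\frac\theta\eta=4\xi=\frac{6400L^2J^4}{T^2}.$$
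Choosing $T$ to make this at most $\epsilon/H$ gives the stated query bound. ∎

### B.3 Proof of Theorem 2

Put $\gamma=T^{-5/2}$ and $\epsilon_0=L^2J^4/T^2$, so that $\gamma\le\epsilon_0$.

**The variant.** We add coordinates that record, and thereby limit, the coefficients of vectors in $\mathcal V$.

- Add $4T$ coordinates with unit vectors $e_1,\dots,e_{4T}$, each of initial weight $\theta$. Extend policies, query answers and $K$ by zero.
- If the policy $q$ submitted in query $i$ is to be added to $\mathcal V$, add $q+\theta e_i$ instead. These vectors are linearly independent. Let $G$ be the linear map on $\mathcal V$ that sends each of them to its query answer.
- In (4), replace $4\theta$ by $5\theta$. Replace $M$ by the skew-symmetric bilinear form
$$\tilde M(x,v;p,v')=\langle x-v/2,Gv'\rangle-\langle p-v'/2,Gv\rangle.$$
- In steps 3 and 4, use the query answer in place of $Kp$. Set $\xi=6000\epsilon_0$ and $\eta=\theta/(8\xi)$.

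**Changes to the lemmas.** In Lemma 2, use $u_t+\theta e_i\in\mathcal V$ in place of $u_t$, and $b_0-\theta e_i$ in place of $b_0$. The latter has squared norm at most $5\theta$, so the lemma holds.

In Lemma 3, the error per iteration becomes $\eta(\xi+\gamma)\le\theta/4$. Lemmas 3 and 4 therefore hold as stated. Up to and including a $T$-th rejection, (7) becomes
$$\|w\|_1\le40LJ^2+4T\theta\le W:=56LJ^2.$$

In Lemma 5, take $f$ supported on $\Omega$, and suppose $x$ is submitted in query $j$. Then $x-v+\theta e_j\in\mathcal V^+$, and adding $\theta e_j$ does not change the pairing with $f$. All vectors of the old space $\mathcal V$ vanish on coordinate $j$. Thus $b+\theta e_j\perp_w\mathcal V$, with squared norm at most $(\sqrt5+1)^2\theta<11\theta$. The same applies to $p$. Lemma 5 therefore holds for the residuals restricted to $\Omega$, with $12\theta$ in place of $5\theta$. If there are $T$ rejections, (8) becomes
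$$\sum_{i=1}^TK(\rho_i,\rho_i')\le24\,\theta WJ=5376\,T\epsilon_0.\tag{9}$$

**Error of the surrogate.** For $(x,v,\zeta)\in\mathcal Z$, Cauchy–Schwarz gives
$$\|x-v\|_1\le R:=\sqrt{5\theta W}+\theta.$$
The added coordinates of $x-v$ are $-\theta$ times the coefficients of $v$. Consequently,
$$\|Gv-Kv\|_\infty\le\gamma R/\theta,\qquad\|x-v/2\|_1\le(1+R)/2.$$
Replacing $G$ by $K$ turns $\tilde M$ into $M$. Therefore, on $\mathcal Z\times\mathcal Z$,
$$|\tilde M-M|\le\frac{\gamma R(1+R)}\theta\le\gamma\big(10\sqrt{JT}+568LJ^2\big)\le578\epsilon_0.$$
Every rejection then has $K(\rho_i,\rho_i')>\xi-\gamma-578\epsilon_0>5376\epsilon_0$, which contradicts (9). There are fewer than $T$ rejections, and as before the gap is at most $\theta/\eta=48000\epsilon_0$.

**Sampling.** Let $\hat q$ be the empirical law of $m$ samples from $q$. By the representation in Appendix B.1, $\|K\hat q-Kq\|_\infty$ is at most an average, over annotators and stages, of the Kolmogorov distance between $\hat q$ and $q$ in the annotator's order.

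Each such distance exceeds $t$ with probability at most $2e^{-2mt^2}$ [19]. The expected error is thus at most $\sqrt{\pi/(2m)}$. Changing one sample changes the error by at most $1/m$. By the bounded differences inequality, with probability at least $1-\delta/(4T)$,
$$\|K\hat q-Kq\|_\infty\le\sqrt{\frac\pi{2m}}+\sqrt{\frac{\log(4T/\delta)}{2m}}.$$
Use fresh samples for each query and take a union bound. ∎

## C Proofs of the lower bounds

We construct a matrix game whose value reveals the rank of a random projection, and show that this rank is hard to determine.

### C.1 The rank of a random projection

**Lemma 6.** Let $P$ be a uniformly random orthogonal projection of rank $\varrho\in\{k-1,k\}$ in $\mathbb R^{2k}$. Suppose a randomized algorithm adaptively computes $m$ products with $P$, where $1\le m\le k/50$. The laws of its output under the two ranks are within total variation distance $0.15$.

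*Proof.* Fix the algorithm's random bits. We show by induction that, after $t$ products, the information obtained is the restriction of $P$ to an invariant subspace $Y_t$ of dimension $2t$. Conditionally on this information, $P$ is a uniform projection of rank $\varrho-t$ on $Y_t^\perp$.

We may assume that the next query is a unit vector $q\perp Y_t$, since $P$ is known on $Y_t$. By rotational invariance,
$$Pq=\beta q+\sqrt{\beta(1-\beta)}\,q',\qquad\beta\sim\mathrm{Beta}\Big(\frac{\varrho-t}2,\frac{2k-\varrho-t}2\Big).$$
Here $q'$ is a uniform unit vector orthogonal to $Y_t$ and $q$, independent of $\beta$. The plane spanned by $q$ and $q'$ is invariant, and $P$ has rank one on it. The conditional law of $P$ is invariant under orthogonal maps that fix this plane and $Y_t$ pointwise. It is therefore uniform on the complement, which completes the induction.

Only the conditional law of $\beta$ depends on $\varrho$. With $a=(k-t)/2$, it is $\mathrm{Beta}(a,a)$ for rank $k$ and $\mathrm{Beta}(a-\frac12,a+\frac12)$ for rank $k-1$. Call these densities $p_0$ and $p_1$. Then
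$$\int\frac{p_1^2}{p_0}=\frac{\Gamma(a-1)\Gamma(a+1)\Gamma(a)^2}{\Gamma(a-\frac12)^2\,\Gamma(a+\frac12)^2}\le\frac{\Gamma(a-1)\Gamma(a+1)}{\Gamma(a)^2}=\frac a{a-1},$$
by log-convexity of $\Gamma$. Jensen's inequality gives $D(p_1,p_0)\le1/(a-1)=2/(k-t-2)$.

For $t<m$ we have $k-t-2\ge0.96k$. By the chain rule, the divergence between the two transcripts is at most $2m/(0.96k)\le1/24$. Pinsker's inequality bounds the total variation distance by $\sqrt{1/48}<0.15$. ∎

### C.2 A matrix game that detects the rank

Let $k$ be the least power of two with $k\ge50(2T+1)$. Let $B\in\mathbb R^{2k\times k}$ consist of $k$ columns of a normalized Hadamard matrix. Its columns are orthonormal, and its entries are $\pm(2k)^{-1/2}$.

For $0<\lambda\le k$, define a matrix game $A$ as follows. The minimizing player's pure strategies are the $2k$ vectors $\pm e_j\in\mathbb R^k$. The means $v$ of mixed strategies therefore fill the unit $\ell_1$ ball. The maximizing player has $4k+1$ rows, with payoffs
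$$\pm\lambda(PBv)_i\quad(1\le i\le2k),\qquad\frac12\Big(\frac1{20k}-v_1\Big).$$
Set $\Delta=\lambda/(4800k^2)$.

**Lemma 7.** If $\varrho=k-1$, the value of $A$ is $0$ with probability at least $0.95$. If $\varrho=k$, the value is at least $\Delta$ with probability at least $0.95$.

*Proof.* The value is nonnegative because the first $4k$ rows come in opposite pairs.

Suppose $\varrho=k-1$. Choose a uniform unit vector $\omega$ in the kernel of $PB$. By rotational invariance, $\omega$ is uniform on the sphere in $\mathbb R^k$. Its first coordinate has density at most $\sqrt{k/(2\pi)}$. Hence $|\omega_1|\ge1/(20\sqrt k)$ with probability at least $0.95$. On this event, one of the two vectors $v=\pm\omega/\sqrt k$ has $\|v\|_1\le1$ and makes every payoff nonpositive.

Suppose $\varrho=k$. Realize $P$ as the projection onto the row space of a standard Gaussian matrix $G\in\mathbb R^{k\times2k}$. Then $GB$ is a square standard Gaussian matrix. The distance from its first column to the span of the others is distributed as $|N(0,1)|$, so it is at least $1/20$ with probability at least $0.96$.

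The bound $\Pr(\|G\|>\sqrt k+\sqrt{2k}+t)\le e^{-t^2/2}$ from [20] gives $\|G\|\le4\sqrt k$ with probability at least $0.99$. On both events, using $G=GP$, every $v$ satisfies
$$\|PBv\|_\infty\ge\frac{\|GBv\|_2}{\sqrt{2k}\,\|G\|}\ge\frac{|v_1|}{120k}.$$
If $v_1\ge1/(40k)$, one of the first $4k$ rows pays at least $\Delta$. Otherwise, the last row pays at least $1/(80k)\ge\Delta$. ∎

### C.3 From the matrix game to a preference game

Take the possible answers to be the pairs $y=(i,j)$ of a row and a column of $A$. There are $O(T^2)$ of them. For a constant $\kappa>0$, set
$$K\big((i,j),(i',j')\big)=\kappa(A_{ij'}-A_{i'j}).\tag{10}$$
When $|K|\le1/2$ entrywise, this defines a preference. To obtain an $H$-step game, make all later messages empty and judge every stage by the first answer.

If $p$ has marginals $p^{\rm row}$ and $p^{\rm col}$, then
$$\mathrm{Gap}(p)=\kappa\Big(\max_i(Ap^{\rm col})_i-\min_j(A^\top p^{\rm row})_j\Big).$$
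A query can be answered from $Ap^{\rm col}$ and $A^\top p^{\rm row}$, hence with two products with $P$.

**Lemma 8.** Suppose that, for $\varrho=k-1$, the game (10) belongs to a class $\mathcal C$ with probability at least $0.99$. Then every randomized algorithm making at most $T$ queries has $\mathrm{Gap}>\kappa\Delta/2$ with probability at least $3/4$ on some game of $\mathcal C$.

*Proof.* Suppose instead that an algorithm achieves $\mathrm{Gap}\le\kappa\Delta/2$ with probability greater than $1/4$ on every game of $\mathcal C$. Run it on (10), using a default output if it fails to return a policy within $T$ queries. With one more product, compute $\max_i(Ap^{\rm col})_i$ for its output. Declare "rank $k-1$" if this number is less than $\Delta$.

By Lemma 7, this declaration has probability at least $0.94/4$ under rank $k-1$, and at most $0.05$ under rank $k$. The difference exceeds $0.15$. We used at most $2T+1\le k/50$ products, which contradicts Lemma 6. ∎

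### C.4 Proof of Theorem 3

Take $\lambda=1$. We show that (10), for a suitable absolute constant $\kappa$, is always a mixture of Bradley–Terry models.

Grothendieck's theorem has the following dual form [18]. A real matrix whose entries are inner products of vectors of norm at most one lies in $1.8$ times the convex hull of the matrices $ab^\top$, where $a$ and $b$ are sign vectors.

Assign to the column $v=\pm e_j$ the unit vector $(Bv,1)/\sqrt2$. Assign to the rows the vectors $(\pm Pe_i,0)$ and $(-Be_1/2,\,1/(40k))$. These have norm at most one, and the inner products form $A/\sqrt2$. The convex hull above contains zero, and $1.8\sqrt2<3$. Hence there is a distribution on sign vectors with
$$A=3\,\mathbb E[ab^\top].$$

Label the four points of $\{\pm1\}^2$ clockwise by $\mathbb Z_4$. Given $(a,b)$, let $m(y)$ be the label of $(a_i,b_j)$, where $y=(i,j)$. Then
$$a_ib_{j'}-a_{i'}b_j=\begin{cases}2,&m(y)-m(y')=1,\\-2,&m(y)-m(y')=-1,\\0,&\text{otherwise},\end{cases}$$
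where differences are taken modulo $4$.

An annotator consists of a draw of $(a,b)$ and an independent uniform shift $\ell\in\mathbb Z_4$. This annotator follows the Bradley–Terry model with reward $(m(y)+\ell)\bmod4$.

Let $\psi(t)=(1+e^{-t})^{-1}-\frac12$. If $m(y)-m(y')=1$, the reward difference is $1$ with probability $3/4$ and $-3$ with probability $1/4$. The mean preference margin is
$$\kappa_0=\tfrac34\psi(1)-\tfrac14\psi(3)>0.06.$$
For label difference $-1$, the margin is $-\kappa_0$. For differences $0$ and $2$, it is zero by symmetry.

The population's margin is therefore $\frac{\kappa_0}2\,\mathbb E[a_ib_{j'}-a_{i'}b_j]$, which is (10) with $\kappa=\kappa_0/6$. Since $\Delta=\Theta(T^{-2})$, Lemma 8 proves the theorem. ∎

### C.5 Proof of Theorem 4

For a fixed unit vector $q$, the variable $\|Pq\|_2^2$ is distributed as the sum of the first $\varrho$ squared coordinates of a uniform unit vector. This is a $2$-Lipschitz function on the sphere. Lévy's concentration inequality therefore gives an absolute constant $c_1>0$ such that
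$$\Pr\Big(\Big|\|Pq\|_2^2-\frac\varrho{2k}\Big|>t\Big)\le2e^{-c_1kt^2}.$$

Apply this to the normalizations of the $4k^2$ vectors $e_i\pm Be_j$, and use polarization. With probability at least $0.99$, every entry of $PB$ is within $O(\sqrt{\log k/k})$ of the corresponding entry of $\frac\varrho{2k}B$. Since the entries of $B$ are $\pm(2k)^{-1/2}$, on this event
$$\max_{i,j}|(PB)_{ij}|\le C\sqrt{\log k/k}$$
for an absolute constant $C\ge1$.

Take $\lambda=C^{-1}\sqrt{k/\log k}$ and $\kappa=1/4$. With probability at least $0.99$, the entries of $A$ lie in $[-1,1]$ and (10) is a valid preference game. Now
$$\Delta=\Theta\Big(\frac1{T^{3/2}\sqrt{\log(T+1)}}\Big),$$
so Lemma 8 proves the first claim.

For the second claim, a query at a product distribution in (10) determines one product with $A$ and one with $A^\top$, up to a common additive constant. The opposite pairs of rows of $A$ determine that constant. Thus an algorithm for $A$ yields an algorithm for (10) with the same number of queries, whose gap is $\kappa$ times the duality gap in $A$. ∎

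## D Limitations and open directions

Our upper bounds count policy evaluations. Step 2 of TSPO solves a convex–concave problem over the space of conversations, which is more expensive than an OMPO update. We assume known transitions, have not optimized the constants or the sample size in Theorem 2, and report no experiments. The guarantee concerns an averaged policy, as does the rate in [1].

The lower bounds fix the exponent of $H/\epsilon$, but they do not show that the factor $L$ is necessary. Determining the optimal dependence on $L$ is one open direction. Others are to minimize the total number of sampled opponents, and to attain the $1/T^2$ rate using only standard KL-regularized reward maximization.
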